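\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,cite,fullpage,hyperref}

\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{assumption}{H\!\!}

\newcommand{\ox}{\overline{x}}
\newcommand{\olx}{\overline{\bm x}}
\newcommand{\QED}{\hfill\textbf{Q.E.D.}}

\begin{document}
\title{Perfect Recovery of Sparse Gene Regulatory Networks:\\ A Short Proof from Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perturbation experiments reveal which genes regulate which, and their cost makes it important to know when a few of them determine the network. Wai, Scaglione, Harush, Barzel and Leshem gave a sufficient condition in terms of an expander graph. Here we prove their theorem from one elementary fact: a vanishing sum of non-negative terms has no positive term. The proof needs neither expansion nor sparsity. It also shows that one assumption of the theorem, an exact response formula, forces the recovered row of the network to be zero. We therefore give a second short proof that drops this assumption at the gene whose regulators are sought, and so covers non-zero rows. It applies expansion once, where the earlier arguments apply it twice, and lowers the threshold in the theorem from $(\sqrt5-1)/2$ to $1/2$.
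\end{abstract}

\section{Introduction}
A gene regulatory network (GRN) usually has far more genes than a laboratory can perturb one at a time. The steady state equations for the regulators of a gene are then underdetermined, and recovery must draw on the structure of the network. In their analysis of the RIDS method, Wai et al.~\cite[Theorem~1]{rids} show that a sparse non-negative row of the weight matrix is recovered exactly if the links leaving certain perturbed genes form an expander.

Their proof rewrites the data as a linear system with a sparse non-negative matrix, and then adapts an argument of Wang, Xu and Tang~\cite[Theorem~4]{wxt}; see also \cite[Theorem~3.1]{ps}. Expansion is first applied to the negative support of a null vector, to bound its positive support from below. It is applied again to a subset of the full support, and a quadratic inequality gives a contradiction. Chandar, Shah and Wornell~\cite[Theorem~4.1]{csw} take another route for binary biregular matrices. In analyzing an iterative decoder, they use expansion once to bound the set of candidate coordinates and again to find equations with a single unresolved unknown. Khajehnejad et al.~\cite{kdxh} need less expansion, but rely on a rank condition obtained by perturbing the matrix entries, which are not ours to choose in a GRN.

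Here we observe that the theorem of \cite{rids} requires none of these arguments. Under its assumptions, the right hand side of the relevant linear system is zero. It remains only to use the familiar rule that a zero measurement eliminates every non-negative unknown that it involves. This rule comes from group testing, and is used for sparse recovery in \cite{kdxh} and \cite[Proposition~5.1]{ps}.

We also shorten the expander argument itself, for an arbitrary right hand side. We keep two known ingredients: the positive and negative supports of a null vector have the same neighbors \cite{kdxh,wxt}, and expansion may be applied to a subset of the support \cite{wxt}. The change is to work with the \emph{smaller} of the two sign classes, a choice that appears for a different purpose in \cite[Proposition~1]{wxt}. This class holds at most half of the support, so the first use of expansion and the quadratic inequality both disappear. No outside result is used in our proofs.

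\medskip
\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$. The $i$th row of a matrix ${\bm A}$, viewed as a column vector, is ${\bm a}_i$, and $\|{\bm a}_i\|_0$ is the number of its non-zero entries. Vector inequalities hold entrywise, and ${\bm h}({\bm x})$ is the result of applying a scalar function $h$ to each entry of ${\bm x}$.

\section{Model \& Main Results}
We use the model of \cite{rids}. There are $n$ genes, a weight matrix ${\bm A}\in\mathbb{R}^{n\times n}$ with zero diagonal, and a known response function $h$. The expression levels obey $\dot{\bm x}=-{\bm x}+{\bm A}{\bm h}({\bm x})$. Experiment $k\in[K]$ holds gene $k$ at a level $z_k$. The unperturbed steady state $\olx$ and the perturbed steady states ${\bm x}[k]$ are observed without noise, and satisfy
\begin{equation}\label{eq:steady}
\olx={\bm A}{\bm h}(\olx),\qquad x_k[k]=z_k,\qquad x_j[k]={\bm a}_j^\top{\bm h}({\bm x}[k])\quad(j\neq k).
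\end{equation}
Experiment $k$ has size $\Delta_k=\ox_k-z_k\neq0$. Given a threshold $\tau>0$, the relative responses of gene $j$ and its estimated set of non-regulators are
\begin{equation}\label{eq:mask}
R_{jk}=\frac{\ox_j-x_j[k]}{\Delta_k},\qquad \mathcal{S}_j=\{k\in[K]:R_{jk}<\tau\}.
\end{equation}
Fix a target gene $i\in[n]$. Its row ${\bm a}_i$ is estimated by the program
\begin{equation}\label{eq:sense}
\begin{split}
\min_{\hat{\bm a}\geq{\bm 0}}~\|\hat{\bm a}\|_1\quad{\rm s.t.}\quad
&\ox_i=\hat{\bm a}^\top{\bm h}(\olx),\qquad x_i[k]=\hat{\bm a}^\top{\bm h}({\bm x}[k])\quad\forall~k\in[K]\setminus\{i\},\\
&\hat a_j=0\quad\forall~j\in\mathcal{S}_i\cup\{i\}.
\end{split}
\end{equation}

Let $G_i$ be the bipartite graph whose left vertices are the free coordinates $L=[n]\setminus(\mathcal{S}_i\cup\{i\})$ and whose right vertices are the experiments $B=\mathcal{S}_i\setminus\{i\}$, with $j\in L$ adjacent to $k\in B$ when $A_{jk}\neq0$. For $U\subseteq L$, let $N(U)$ be its set of neighbors and $e(U)$ the number of edges that meet it.

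\begin{Def}\label{def:exp}
The graph $G_i$ is an $(\alpha,\delta)$-expander if $|N(U)|\geq\delta\,e(U)$ for every $U\subseteq L$ with $|U|\leq\alpha n$.
\end{Def}

The graph in \cite{rids} is written with sides $[n]$ and $\mathcal{S}_i$. Gene $i$ has to be omitted from it, since under assumption (a) below it is an isolated left vertex and would rule out any positive lower bound on the degrees. We have also omitted the left vertices in $\mathcal{S}_i$, which only weakens the hypotheses on degrees and expansion.

\subsection{The condition for \emph{perfect} recovery}
The assumptions of \cite{rids}, written out in coordinates, give the following.

\begin{assumption}\label{ass}
For all $k\in[K]$ and $j\in[n]\setminus\{k\}$:
(a) $k\in\mathcal{S}_j$ if and only if $A_{jk}=0$;
(b) ${\bm A}$ has no negative entry;
(c) the response formula $R_{jk}=h'(z_k)A_{jk}$ holds exactly;
(d) $h$ equals its first order Taylor expansion, i.e., it is affine on the range of the expression levels;
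(e) $\Delta_k\geq0$.
\end{assumption}

As in \cite{rids}, we subtract the perturbed equations from the unperturbed one and keep the experiments in $B$. Only the signs of the resulting coefficients will matter.

\begin{Prop}\label{prop}
Assume H\ref{ass}, with (c) required only for $j\neq i$. Then ${\bm a}_i$ is feasible for \eqref{eq:sense}. Every feasible $\hat{\bm a}$ vanishes outside $L$ and satisfies
\begin{equation}\label{eq:red}
\sum_{j\in L}E_{kj}\,\hat a_j=\ox_i-x_i[k]\qquad\forall~k\in B,
\end{equation}
where $E_{kj}=h(\ox_j)-h(x_j[k])$ is positive if $j$ and $k$ are adjacent in $G_i$, and zero otherwise.
\end{Prop}

Appendix~\ref{app:prop} contains the verification. We can now state the main theorem of \cite{rids}.

\begin{Theorem}\label{thm:main}
Assume H\ref{ass}. Let $G_i$ be an $(\alpha,\delta)$-expander with left degrees in $[d_l,d_u]$, and put $\theta=\delta d_l/d_u$. If
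\begin{equation}\label{eq:cond}
(1+\theta)\|{\bm a}_i\|_0\leq\alpha n,\qquad\theta>(\sqrt5-1)/2,
\end{equation}
then ${\bm a}_i$ is the only feasible point of \eqref{eq:sense}, and hence its unique solution.
\end{Theorem}

The proof is in Appendix~\ref{app:main}. Of the hypotheses on $G_i$, it uses only $d_l>0$.

\subsection{Recovery with indirect responses of the target gene}
The proof of Theorem~\ref{thm:main} also shows that its hypotheses force ${\bm a}_i={\bm 0}$. The cause is (c) with $j=i$, which forbids gene $i$ to respond to a perturbation through an intermediate gene. Such responses are what the expander argument of \cite{rids} is meant to decode. The next theorem allows them.

\begin{Theorem}\label{thm:ext}
Assume H\ref{ass}, with (c) required only for $j\neq i$. Let $G_i$ be an $(\alpha,\delta)$-expander with left degrees in $[d_l,d_u]$, and put $\theta=\delta d_l/d_u$. If
\begin{equation}\label{eq:cond2}
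\|{\bm a}_i\|_0<\theta\lfloor\alpha n\rfloor,\qquad\theta>1/2,
\end{equation}
then ${\bm a}_i$ is the only feasible point of \eqref{eq:sense}.
\end{Theorem}

The proof is in Appendix~\ref{app:ext} and is independent of Theorem~\ref{thm:main}. When $\alpha n$ is a positive integer, \eqref{eq:cond} implies \eqref{eq:cond2}, because $\theta>(\sqrt5-1)/2$ gives $1/(1+\theta)<\theta$. In that case Theorem~\ref{thm:ext} contains Theorem~\ref{thm:main}. For binary biregular matrices, the constants in \eqref{eq:cond2} are those already obtained in \cite{csw}.

\section{Examples \& Discussions}
\textbf{Non-zero rows}. Every bipartite graph can occur as $G_i$ under the relaxed form of H\ref{ass}. Label its right vertices $1,\dots,K$ and its left vertices $K+1,\dots,n-1$, and add a target gene $i=n$. Set $A_{jk}=1$ when the left vertex $j$ is adjacent to the right vertex $k$. Let ${\bm a}_n\geq{\bm 0}$ be any vector supported on the left vertices with $\|{\bm a}_n\|_1<1$, and set all other weights to zero. Take $h(x)=x$, $\olx={\bm 0}$, $z_k=-1$ and $\tau=1$. Then
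\[
R_{jk}=A_{jk}\quad(j\neq k,n),\qquad R_{nk}=\sum_jA_{nj}A_{jk}<1.
\]
Thus H\ref{ass} holds apart from (c) at $j=n$, the graph $G_n$ is the given one, and ${\bm E}$ is its adjacency matrix. In particular, Theorem~\ref{thm:ext} does recover non-zero rows.

\medskip
\noindent\textbf{Rounding}. Once the right hand side of \eqref{eq:red} may be non-zero, some rounding of $\alpha n$ is unavoidable. The graph of ${\bm E}=(1~~1)$ is an expander with $d_l=d_u=1$, $\delta=2/3$ and $\alpha n=5/3$, because only single vertices are tested. These parameters satisfy \eqref{eq:cond} at sparsity one, yet ${\bm E}$ does not distinguish the two unit vectors. The matrix statements \cite[Lemma~2]{rids} and \cite[Theorem~4]{wxt} should therefore be read with $\alpha n$ a positive integer. With that reading, Appendix~\ref{app:ext} proves them too, as it uses only the sign pattern of ${\bm E}$. Theorem~\ref{thm:main} needs no such restriction.

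\medskip
\noindent\textbf{Conclusions}. The recovery theorem of \cite{rids} follows from the signs in the steady state equations alone. Expansion becomes relevant when the target gene responds indirectly, and one application of it is then enough.

\appendix

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
The row ${\bm a}_i$ is feasible by \eqref{eq:steady}, (a), (b) and $A_{ii}=0$. The constraints of \eqref{eq:sense} make a feasible $\hat{\bm a}$ vanish outside $L$, and subtracting the constraint for $k\in B$ from the unperturbed one gives \eqref{eq:red}.

Let $j\in L$ and $k\in B$, so that $j\neq i,k$. By (d), $h$ has a constant slope $c$. By (c),
\[
E_{kj}=c\,\Delta_kR_{jk}=c^2\Delta_kA_{jk}.
\]
This vanishes if $A_{jk}=0$. Otherwise $A_{jk}>0$ by (b), and $c\neq0$ because $cA_{jk}=R_{jk}\geq\tau$ by (a). Since $\Delta_k$ is non-zero, (e) gives $E_{kj}>0$. \QED

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
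Let $\hat{\bm a}$ be feasible. For $k\in B$ we have $A_{ik}=0$ by (a), so $\ox_i-x_i[k]=0$ by (c). The left side of \eqref{eq:red} is therefore a vanishing sum of non-negative terms, and
\[
E_{kj}\,\hat a_j=0\qquad\forall~j\in L,~k\in B.
\]
Since $\theta>0$ implies $d_l>0$, each $j\in L$ has a neighbor $k$, for which $E_{kj}>0$. Hence $\hat{\bm a}={\bm 0}$. So there is at most one feasible point, and ${\bm a}_i$ is feasible by Proposition~\ref{prop}. \QED

\section{Proof of Theorem~\ref{thm:ext}}\label{app:ext}
Suppose that $\hat{\bm a}$ is feasible and ${\bm w}=\hat{\bm a}-{\bm a}_i\neq{\bm 0}$. Let $T\subseteq L$ be the support of ${\bm w}$, and let $M$ be the smaller of the sets $\{j:w_j<0\}$ and $\{j:w_j>0\}$, taking either in case of a tie. As $w_j<0$ requires $A_{ij}>0$, condition \eqref{eq:cond2} gives
\[
|M|\leq\|{\bm a}_i\|_0<\theta\lfloor\alpha n\rfloor\qquad\text{and}\qquad|M|\leq|T|/2<\theta|T|.
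\]
Choose any $U\subseteq T$ with $\min\{\lfloor\alpha n\rfloor,|T|\}$ elements. Then $|M|<\theta|U|$.

By \eqref{eq:red}, $\sum_{j\in L}E_{kj}w_j=0$ for all $k\in B$. If $k\in N(U)$, this sum has a non-zero term, hence terms of both signs, and so $k\in N(M)$. The expansion of $U$ now yields
\[
\delta d_l\,|U|\leq|N(U)|\leq|N(M)|\leq d_u\,|M|.
\]
That is, $\theta|U|\leq|M|$, a contradiction. \QED

\end{document}
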